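# Low-Rank Gradient Recovery by Averaging: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a smooth function of an $m\times n$ matrix from directional derivatives alone. Allen, Cherry, Eck, Becker and McKenzie (2026) proved that if the gradients are close to rank $r$, then $O(r(m+n))$ Gaussian directions, drawn once, suffice. Iterative hard thresholding then recovers every gradient to small relative error, and gradient descent keeps its $O(1/K)$ rate. Their proof imports three results from matrix sensing.

We give a short proof that imports none of them. The main step replaces the covering argument for the restricted isometry property by one application of Jensen's inequality. The proof gives explicit constants and allows a range of inner step sizes.

## 1 Introduction

We study the problem

$$\min_{X\in\mathbb R^{m\times n}} f(X) \tag{1}$$

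when $f$ can be queried only through its directional derivatives $D_Zf(X)=\langle Z,\nabla f(X)\rangle$. Allen et al. (2026) treat these queries as linear measurements of the gradient, which they reconstruct by iterative hard thresholding (IHT). Their main result is a convergence rate for the resulting descent method (their Theorem 2), together with the recovery bound on which it rests (their Theorem 1). We prove both, under the same numbers.

The difficulty is uniformity. The directions are drawn once and the iterates depend on them, so the argument calls for measurements that are accurate on all low-rank matrices simultaneously. The known proofs of this fact cover the low-rank matrices by a net, or invoke a general theorem on suprema of random processes.

We write two low-rank matrices as $UV$ and $U'V'$. The error that the measurements make in their inner product is a function $F(U,V,U',V')$ that is *linear in each factor*, and the factors range over a *convex* body $\Omega$. These two facts give, in one line,

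$$\max_{\Omega}\, e^{\lambda F/16}\;\le\; 2^{\dim\Omega}\cdot\big(\text{average of } e^{\lambda F}\text{ over }\Omega\big).$$

So it is enough to estimate $F$ at a single point. The resulting bound on inner products is exactly what the analysis of IHT needs.

### 1.1 Notation and Conventions

Throughout, $1\le r\le m\le n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. The spectral norm is $\|\cdot\|_2$ and the nuclear norm is $\|\cdot\|_\star$. The matrix $\mathrm{Proj}_r(A)$ is a truncated SVD of $A$, that is, a closest matrix of rank at most $r$. Ties are broken arbitrarily.

**Assumption 1.** $f\ge f_{\rm low}$ for some real $f_{\rm low}$. We set $\Delta_f=f(X_0)-f_{\rm low}$.

**Assumption 2.** $f$ is differentiable, and $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y$.

## 2 Related Work

**Gradient recovery.** Recovery of approximately sparse gradients was studied by Cai et al. (2022), among others. For matrices, Allen et al. (2026) combine three results: the restricted isometry theorem of Candès and Plan (2011), a nuclear norm estimate of Goldfarb and Ma (2011), and the noisy recovery theorem of Jain et al. (2010). They finish with the classical analysis of descent under relative gradient error (Polyak, 1987). We keep that last step.

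**Restricted isometries.** The restricted isometry property (RIP) for matrices is due to Recht et al. (2010). The simplest elementary proof we know at the optimal sample size is that of Candès and Plan (2011); see also Vybíral (2016). It builds a net for each of the three SVD factors and shows that their products form a net. It then takes a union bound and extends the estimate off the net, by splitting differences whose rank has doubled. One can instead combine the comparison theorem of Gordon (1988) with Gaussian concentration and a width estimate, but the uniformity then lies inside the quoted theorems.

**Hard thresholding.** Our contraction step is the standard expansion of a square in the analysis of IHT (Blumensath and Davies, 2009; Foucart and Rauhut, 2013, Chapter 6). Splitting a remainder into blocks is also standard (Needell and Tropp, 2009). Here unsorted blocks of rows suffice.

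**Averaging in place of nets.** Bounding a maximum by an exponential integral goes back at least to Salem and Zygmund (1954). We take the idea of smoothing a form by random perturbations of its arguments from the PAC-Bayesian method (Oliveira, 2016; Catoni and Giulini, 2017). The closest works are Zhivotovskiy (2024), on sample covariance matrices, and Aden-Ali (2025), on random multilinear forms. Dartois and McKenna (2026) bound a multilinear form by its moments over spheres. Shrinking a convex body towards a point and paying the volume ratio is a device used by Blum and Kalai (1999). Our contribution is to combine these ideas on a body of matrix factors for which they yield the RIP at the optimal order. We are not aware of an earlier proof along these lines.

## 3 Low-rank gradients

The structural hypothesis is that of Allen et al. (2026).

**Assumption 3.** For every $X$, $\ \|\nabla f(X)-\mathrm{Proj}_r(\nabla f(X))\|\le\delta\|\nabla f(X)\|$.

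## 4 Gradient Recovery

Directions $Z_1,\dots,Z_d\in\mathbb R^{m\times n}$ define the sensing operator $\mathcal Z(A)=(\langle Z_i,A\rangle)_{i=1}^d$. Querying all $d$ directions at $X$ returns $\boldsymbol y=\mathcal Z(\nabla f(X))$.

### 4.1 On the conditioning of the sampling directions

**Assumption 4.** The entries of $Z_1,\dots,Z_d$ are independent $\mathcal N(0,1/d)$ variables.

**Lemma 1.** *Suppose Assumption 4 holds. Let $s\ge1$ be an integer and $0<\theta\le1$. With probability at least $1-4^{s(m+n)}e^{-\theta^2d/2048}$, all $B,B'$ of rank at most $s$ satisfy*

$$\big|\langle\mathcal Z(B),\mathcal Z(B')\rangle-\langle B,B'\rangle\big|\le\theta\,\|B\|\,\|B'\|. \tag{2}$$

The proof is in Appendix B.1. The restricted isometry constant $\delta_s(\mathcal Z)$ is the least $\theta$ for which (2) holds with $B=B'$.

**Definition 1.** We call $\mathcal Z$ *well conditioned* if (2) holds with $s=2r$ and $\theta=1/9$.

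### 4.2 Rank-aware recovery

IHT starts from $G^0=0$ and iterates

$$G^{t+1}=\mathrm{Proj}_r\big(G^t-\eta^t\mathcal Z^*(\mathcal Z(G^t)-\boldsymbol y)\big). \tag{3}$$

We allow any step-size rule that gives $\eta^t\in[9/10,\,9/8]$ whenever $\mathcal Z$ is well conditioned. By (2), this includes:

- the step $1/(1+\delta_{2r}(\mathcal Z))$ analyzed by Allen et al. (2026);
- the constant step $1$;
- any step $\|B\|^2/\|\mathcal Z(B)\|^2$ with $1\le\operatorname{rank}B\le2r$, such as the normalized step of Tanner and Wei (2013).

**Lemma 2.** *Suppose $\mathcal Z$ is well conditioned. For any $A\in\mathbb R^{m\times n}$, let $\boldsymbol y=\mathcal Z(A)$ and $\tau=\sqrt{m/r}\,\|A-\mathrm{Proj}_r(A)\|$. Then for all $t\ge0$,*

$$\|G^t-A\|\le6\tau+2^{-t}\min\big\{\|A\|,\ \tfrac98\|\boldsymbol y\|\big\}.$$

The proof is in Appendix B.2.

## 5 Convergence of the Algorithms

### 5.1 The rank aware case

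**Algorithm 1** (`RA-GD` with `IHT`; Allen et al., 2026). Draw $Z_1,\dots,Z_d$ once. Then, for $k=0,\dots,K-1$:

1. Query $\boldsymbol y=\mathcal Z(\nabla f(X_k))$.
2. Run (3) and call its output $G_k$.
3. Set $X_{k+1}=X_k-G_k/L$.

Allen et al. leave their universal constants unspecified. We may take

$$c_0=10^6,\qquad c_1=3\cdot10^{-6},\qquad C=8,\qquad C_{\tt IHT}(m,r)=8C\frac mr+5 .$$

**Theorem 1.** *Suppose Assumptions 2–4 hold and $d\ge c_0r(m+n)$. With probability at least $1-e^{-c_1d}$, simultaneously for all $X$, IHT applied to $\boldsymbol y=\mathcal Z(\nabla f(X))$ satisfies*

$$\|G^t-\nabla f(X)\|^2\le C_{\tt IHT}(m,r)\,\delta^2\,\|\nabla f(X)\|^2$$

*as soon as*

$$t\ge\log_2\frac1\delta\qquad\text{or}\qquad t\ge\frac12\log_2\frac{\|\boldsymbol y\|^2}{(\frac mr+2)\,\delta^2\|\nabla f(X)\|^2}. \tag{4}$$

If $\nabla f(X)=0$, every iterate is zero and no condition on $t$ is needed. If $\delta=0$, read $G^t$ as its limit, which is $\nabla f(X)$ by Lemma 2.

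**Theorem 2.** *Suppose Assumptions 1–4 hold, $d\ge c_0r(m+n)$, and $\delta^2C_{\tt IHT}(m,r)<1$. Run Algorithm 1 with inner iteration counts satisfying (4). With probability at least $1-e^{-c_1d}$, for every $K\ge1$,*

$$\min_{0\le k\le K-1}\|\nabla f(X_k)\|^2\le\frac{2L\Delta_f}{(1-\delta^2C_{\tt IHT}(m,r))\,K}.$$

Both theorems are proved in Appendix B.3. Each outer step costs $d$ queries, so $d=c_0r(m+n)$ gives the query complexity in Table 1 of Allen et al. (2026).

*Remark 1.* The second condition in (4) is the iteration count in Appendix C of Allen et al., with $\tilde C=1$ and $\tilde D=1/(2\log2)$. Their statement prints $\|\boldsymbol y\|$ where their proof has $\|\boldsymbol y\|^2$. We follow the proof, since without the square, rescaling $f$ would permit $t=0$. The first condition in (4) shows that one fixed count works along the whole trajectory.

### 5.2 Spectral Descent

Theorem 1 also applies to the spectral variant of Allen et al. This variant replaces step 3 by $X_{k+1}=X_k-U_kV_k^\top/\sqrt K$, where $G_k=U_k\Sigma_kV_k^\top$ is the SVD computed by IHT.

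**Corollary 1.** *In the setting of Theorem 2, suppose also that $\|\nabla f(X)-\nabla f(Y)\|_\star\le L_\star\|X-Y\|_2$ for all $X,Y$, and that $\gamma:=1-2\delta\sqrt{mC_{\tt IHT}(m,r)}>0$. With probability at least $1-e^{-c_1d}$, the spectral variant satisfies*

$$\min_{0\le k\le K-1}\|\nabla f(X_k)\|_\star\le\frac1\gamma\left(\frac{\Delta_f}{\sqrt K}+\frac{L_\star}{2\sqrt K}\right).$$

*Remark 2.* Theorem 3 of Allen et al. has $K^{3/2}$ in the last denominator, because a term occurring $K$ times in the telescoping sum is counted once. The correction is necessary. Take $f(X)=X_{11}^2/2$, $r=1$, $\delta=0$ and $(X_0)_{11}=1/(2\sqrt K)$. That entry changes sign at each step, so every gradient has norm $1/(2\sqrt K)$. The printed bound would be $5/(8K^{3/2})$.

## 6 Discussion and Limitations

Table 1 compares our proof with the shortest elementary one we can assemble from earlier work. That route already uses the textbook IHT argument in place of the theorem of Jain et al. (2010).

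| Step | From earlier work | Here |
|---|---|---|
| Estimate at one point | $\chi^2$ moment generating function | The same |
| Uniformity | Covering lemma, three nets, product estimate, union bound, extension off the net | Inequality (6) |
| From norms to inner products | Polarization, using the RIP at rank $3r$ | Not needed |
| Part of the gradient beyond rank $r$ | Sorted singular value blocks, then a nuclear norm comparison | Blocks of rows, (7) |
| Contraction and descent | Expanding squares | The same |

*Table 1: Ingredients of the two proofs.*

We chose the constants to keep the arithmetic short, and $c_0$ is far too large to guide the choice of $d$ in practice. We do not revisit the rank-agnostic estimators of Allen et al., whose analysis needs no uniform estimate.

## 7 Conclusion

The guarantee for rank-aware gradient-free descent follows from a Gaussian integral, Jensen's inequality and elementary norm estimates. Passing to matrix factors turns the non-convex set of low-rank matrices into a convex body and the measurement error into a multilinear form. The maximum of such a form is controlled by its exponential average.

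## References

- I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.
- S. Allen, C. Cherry, A. Eck, S. Becker and D. McKenzie. Gradient-free optimization for matrix functions. arXiv:2609.03170, 2026.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.
- T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 2009.
- H. Cai, D. McKenzie, W. Yin and Z. Zhang. Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling. *SIAM J. Optim.* 32, 2022.
- E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57, 2011.
- O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
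- S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
- D. Goldfarb and S. Ma. Convergence of fixed-point continuation algorithms for matrix rank minimization. *Found. Comput. Math.* 11, 2011.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- P. Jain, R. Meka and I. Dhillon. Guaranteed rank minimization via singular value projection. *NIPS*, 2010.
- D. Needell and J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* 26, 2009.
- R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.
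- B. Polyak. *Introduction to Optimization.* Optimization Software, 1987.
- B. Recht, M. Fazel and P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52, 2010.
- R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Math.* 91, 1954.
- J. Tanner and K. Wei. Normalized iterative hard thresholding for matrix completion. *SIAM J. Sci. Comput.* 35, 2013.
- J. Vybíral. Random matrices and matrix completion. arXiv:1609.07929, 2016.
- N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.* 29, 2024.

## Appendix A. Convergence Lemma

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $X_{k+1}=X_k-G_k/L$. If $\|G_k-\nabla f(X_k)\|^2\le c\|\nabla f(X_k)\|^2$ for $0\le k<K$, with $c<1$, then*

$$\min_{0\le k\le K-1}\|\nabla f(X_k)\|^2\le\frac{2L\Delta_f}{(1-c)K}.$$

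*Proof.* Write $A_k=\nabla f(X_k)$. Integrating the gradient along the step and using Assumption 2 gives

$$2L\big(f(X_k)-f(X_{k+1})\big)\ge2\langle A_k,G_k\rangle-\|G_k\|^2=\|A_k\|^2-\|G_k-A_k\|^2\ge(1-c)\|A_k\|^2 .$$

The left sides sum to at most $2L\Delta_f$. ∎

## Appendix B. Convergence in the rank-aware case

### B.1 Proof of Lemma 1

Let $\Omega$ be the set of quadruples $x=(U,V,U',V')$ with $U,U'\in\mathbb R^{m\times s}$, $V,V'\in\mathbb R^{s\times n}$ and

$$\|U\|_2,\ \|U'\|_2\le1,\qquad\|V\|,\ \|V'\|\le1 .$$

This is a product of four symmetric convex bodies, of total dimension $p=2s(m+n)$. Each product $UV$ has norm at most $1$. Conversely, every $B$ of rank at most $s$ and norm at most $1$ is such a product. To see this, fill $U$ with an orthonormal basis of the range of $B$, pad it with zero columns, and put $V=U^\top B$.

Define

$$F(x)=d\,\big(\langle\mathcal Z(UV),\mathcal Z(U'V')\rangle-\langle UV,U'V'\rangle\big).$$

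Replacing $U$ by $-U$ changes the sign of $F$. Hence, by homogeneity, (2) holds whenever $\max_\Omega F\le\theta d$.

**One point.** Fix $x\in\Omega$. Let $\boldsymbol b,\boldsymbol b'$ be the vectorizations of $UV$ and $U'V'$, and let $S=\frac12(\boldsymbol b\boldsymbol b'^\top+\boldsymbol b'\boldsymbol b^\top)$. Then

$$F(x)=\sum_{i=1}^d\big(\boldsymbol g_i^\top S\boldsymbol g_i-\operatorname{trace}S\big),$$

where the $\boldsymbol g_i=\sqrt d\operatorname{vec}(Z_i)$ are independent standard Gaussian vectors. The eigenvalues $\mu_j$ of $S$ satisfy $\sum_j\mu_j^2=\|S\|^2\le1$. Diagonalizing $S$, we get for $0<\lambda\le1/4$

$$\mathbb E\,e^{\lambda F(x)}=\prod_j\left(\frac{e^{-\lambda\mu_j}}{\sqrt{1-2\lambda\mu_j}}\right)^{d}\le e^{2\lambda^2d}. \tag{5}$$

Here we used $-a-\frac12\log(1-2a)=\sum_{\ell\ge2}\frac{(2a)^\ell}{2\ell}\le\frac{a^2}{1-2|a|}\le2a^2$ for $|a|\le1/4$.

**All points.** Now fix $\mathcal Z$, let $x\in\Omega$ be arbitrary, and let $\xi$ be uniform on $\Omega$. The four blocks of $\xi$ are independent and centered, and $F$ is linear in each block. Hence

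$$\mathbb E_\xi F\big(\tfrac{x+\xi}2\big)=F\big(\tfrac x2\big)=\tfrac1{16}F(x).$$

The point $(x+\xi)/2$ is uniform on $(x+\Omega)/2$. By convexity this is a subset of $\Omega$, and its relative volume is $2^{-p}$. Jensen's inequality therefore gives

$$e^{\lambda F(x)/16}\;\le\;\mathbb E_\xi\,e^{\lambda F((x+\xi)/2)}\;\le\;2^p\,\mathbb E_\xi\,e^{\lambda F(\xi)}. \tag{6}$$

The right side does not depend on $x$. By Tonelli's theorem and (5), its expectation over $\mathcal Z$ is at most $2^pe^{2\lambda^2d}$. Markov's inequality with $\lambda=\theta/64$ yields

$$\mathbb P\Big(\max_\Omega F>\theta d\Big)\le2^p\,e^{2\lambda^2d-\lambda\theta d/16}=4^{s(m+n)}e^{-\theta^2d/2048}.\qquad∎$$

### B.2 Proof of Lemma 2

Write $A=A_r+T$ with $A_r=\mathrm{Proj}_r(A)$. Split $T$ into $\lceil m/(2r)\rceil\le m/r$ matrices $T_j$, supported on disjoint sets of at most $2r$ rows. Each has rank at most $2r$, so (2) and Cauchy–Schwarz give

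$$\|\mathcal Z(T)\|\le\sqrt{10/9}\,\sum_j\|T_j\|\le\sqrt{10/9}\;\tau. \tag{7}$$

Let $R^t=G^t-A_r$, which has rank at most $2r$, and write $\eta=\eta^t$. The matrix projected in (3) is $A_r+W$, where

$$W=R^t-\eta\,\mathcal Z^*\mathcal Z(R^t-T).$$

Its projection $G^{t+1}$ is at least as close to it as $A_r$ is, so $\|R^{t+1}-W\|\le\|W\|$. Squaring this, and then applying (2) and (7), we obtain

$$\begin{aligned}\|R^{t+1}\|^2&\le2\big(\langle R^t,R^{t+1}\rangle-\eta\langle\mathcal Z(R^t),\mathcal Z(R^{t+1})\rangle\big)+2\eta\langle\mathcal Z(T),\mathcal Z(R^{t+1})\rangle\\&\le\Big(2\big(|1-\eta|+\tfrac\eta9\big)\|R^t\|+\tfrac{20}9\eta\tau\Big)\|R^{t+1}\|.\end{aligned} \tag{8}$$

For $\eta\in[9/10,9/8]$ this gives $\|R^{t+1}\|\le\frac12\|R^t\|+\frac52\tau$. Since $R^0=-A_r$ and $\|T\|\le\tau$, induction shows that

$$\|G^t-A\|\le\|R^t\|+\tau\le6\tau+2^{-t}\big(\|A_r\|-5\tau\big).$$

Finally, $\|A_r\|\le\|A\|$. By (2) and (7), we also have $\|A_r\|\le\sqrt{9/8}\,\|\boldsymbol y-\mathcal Z(T)\|\le\frac98\|\boldsymbol y\|+2\tau$. ∎

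### B.3 Main results

*Proof of Theorem 1.* Apply Lemma 1 with $s=2r$ and $\theta=1/9$. Since $\log16<3$ and $d\ge10^6r(m+n)$, the probability that $\mathcal Z$ is not well conditioned is at most

$$16^{r(m+n)}e^{-d/165888}\le e^{(3-6)\cdot10^{-6}d}=e^{-c_1d}.$$

Suppose $\mathcal Z$ is well conditioned. For any $X$, let $A=\nabla f(X)$ and $\beta=\sqrt{m/r}\,\delta\|A\|$. Assumption 3 says that $\tau\le\beta$.

The first condition in (4) gives $2^{-t}\|A\|\le\beta$. The second gives $\frac98\,2^{-t}\|\boldsymbol y\|\le\frac98\sqrt3\,\beta\le2\beta$, because $m/r+2\le3m/r$. In either case Lemma 2 yields

$$\|G^t-A\|^2\le(8\beta)^2=64\,\frac mr\,\delta^2\|A\|^2\le C_{\tt IHT}(m,r)\,\delta^2\|A\|^2.\qquad∎$$

*Proof of Theorem 2.* On the event of Theorem 1 the error bound holds at every $X$, and hence at every iterate. Apply Lemma 3 with $c=\delta^2C_{\tt IHT}(m,r)$. ∎

*Remark 3.* The value $1/9$ is only a convenience. The first line of (8) also covers the range $\kappa:=\delta_{2r}(\mathcal Z)<1/3$, $\eta=1/(1+\kappa)$, of Jain et al. (2010). Let $Q(B,B')=\langle B,B'\rangle-\eta\langle\mathcal Z(B),\mathcal Z(B')\rangle$. For $B$ of rank at most $2r$ we have $0\le Q(B,B)\le q\|B\|^2$, where $q=2\kappa/(1+\kappa)<1/2$. As in their proof, we use that $R^{t+1}-R^t=G^{t+1}-G^t$ has rank at most $2r$. This gives

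$$2Q(R^t,R^{t+1})\le q\big(\|R^t\|^2+\|R^{t+1}\|^2\big).$$

Row splitting bounds the remaining term in (8) by $2\tau\|R^{t+1}\|$. Solving the quadratic inequality gives the contraction $\|R^{t+1}\|\le\sqrt{q/(1-q)}\,\|R^t\|+4\tau$. The resulting constants depend on $1/3-\kappa$, as theirs do.

### B.4 Proof of Corollary 1

Work on the event of Theorem 1, and write $A_k=\nabla f(X_k)$ and $O_k=U_kV_k^\top$. Then $\|O_k\|_2\le1$ and $\langle G_k,O_k\rangle=\|G_k\|_\star$. By duality and $\|\cdot\|\le\|\cdot\|_\star\le\sqrt m\,\|\cdot\|$,

$$\langle A_k,O_k\rangle\ge\|A_k\|_\star-2\|G_k-A_k\|_\star\ge\gamma\|A_k\|_\star .$$

Integrating the gradient along the step gives

$$\frac{\gamma\,\|A_k\|_\star}{\sqrt K}\le f(X_k)-f(X_{k+1})+\frac{L_\star}{2K}.$$

Sum over $0\le k<K$ and divide by $\gamma\sqrt K$. ∎
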